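# Beyond Marginal Utilities: The Statistical Price of Decoupling in Multi-Expert Learning-to-Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-expert learning-to-defer (L2D), the Bayes rule depends on the experts only through their marginal utilities. The decoupled surrogate of Montreuil et al. (2026) therefore estimates each utility with its own sigmoid head. We show that this design has a quadratic statistical price for nested redundant experts, even when every head is well specified. With $n$ samples and $d$ features, a coupled surrogate attains regret $\tilde O(d/n)$. Every learner that scores each expert from that expert's own outcomes has worst-case regret $\tilde\Omega(\sqrt{d/n})$ when $\log_2 n\le d\le n$, whatever its loss, head architecture, or optimizer. The decoupled surrogate attains this bound. We then determine how much coupling restores the fast rate. If the heads exchange short messages in $R$ stages, the minimax regret is $\tilde\Theta(n^{-1+2^{-R}})$ for all fixed $R$ and $d$. Reaching $\tilde O(1/n)$ takes $(1+o(1))\log_2\log_2 n$ stages. Both lower bounds use two experts, and the second uses a single feature.

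## 1 Introduction

An L2D system either predicts a label or passes the input to one of $J$ experts. Its optimal decision is determined by the class posterior $\eta(x)$ and the utilities $\alpha_j(x)$, the probabilities that the experts are correct. Montreuil et al. (2026) draw two design principles from this fact: recover $(\eta,\alpha)$ exactly, and keep the estimation problems separate. Their decoupled surrogate follows both, and its regret is bounded by a multiple of the square root of its surrogate excess risk.

Their redundancy experiments use *nested* experts, whose correctness is driven by one latent difficulty per example. Nested experts have a property that marginal utilities do not record: whenever two of them differ in correctness, the correct one has the larger utility at that input. Each expert's outcomes are noisy, but comparisons between experts are noiseless.

A decoupled learner might still exploit this property. Its heads see the same examples, so their errors are correlated and could cancel when their scores are compared. On a single input, for instance, two empirical accuracies never rank nested experts in the wrong strict order. We ask whether some choice of heads achieves this cancellation when the best expert varies with the input, and we show that none does.

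**Contributions.**

- We prove a minimax lower bound for all decoupled learners. For $d\ge\log_2 n$, the decoupled surrogate matches it up to logarithms, so it is essentially optimal within its design (Theorem 6).
- We show that the set-mass surrogate attains the square of this rate, while smooth losses that recover $(\eta,\alpha)$ remain at $n^{-1/2}$ (Propositions 2 and 4).
- We interpolate between the two rates. With $R$ stages of communication between heads, the exact regret exponent is $1-2^{-R}$ (Theorem 8).

## 2 Related Work

Consistent L2D surrogates include additive cross-entropy (Mozannar and Sontag, 2020), one-vs-all (Verma et al., 2023), comp-sum reductions (Mao et al., 2024), and the set-mass loss (Mao et al., 2025). Liu et al. (2026) and Montreuil et al. (2026) study how redundant experts affect the targets and gradients of such losses. Charusaie et al. (2022) separate joint from staged training through the approximation error of the classifier. In our setting there is no approximation error.

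**Plug-in and direct learning.** Under correct specification, plug-in rules attain fast rates under margin conditions (Audibert and Tsybakov, 2007) and can outperform direct policy optimization (Hu et al., 2022; Elmachtoub et al., 2023). The closest result is that of Hu et al., who show that $n^{-1/2}$ is the worst-case rate of both approaches when the noise is unrestricted. That lower bound applies to all learners and so cannot separate them. Boominathan et al. (2020) show empirically that direct learning wins when outcome models are complex and the policy is simple. Our outcome models are logistic regressions, and the separation comes from the dependence between outcomes. We know of no earlier lower bound of this kind.

**Techniques.** Noise cancellation through a shared latent variable is the method of common random numbers (Glasserman and Yao, 1992). Proposition 2 is a standard fast-rate argument. Cycles are a known obstruction to score-based ranking (Calauzènes et al., 2012); Theorem 6 builds an approximate cycle of training sets.

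The lower bound in Theorem 8 uses round elimination (Miltersen et al., 1998; Sen and Venkatesh, 2008), which Assadi et al. (2019) applied to linear programming with worst-case inputs. Our inputs must be i.i.d. from a logistic model, and this constraint produces the exponent. Hadar et al. (2019) and Liu (2021) study two-party estimation from correlated data with unlimited samples. Our upper bound uses disagreement-based elimination (Cohn et al., 1994), and its schedule is familiar from bandits with few switches (Cesa-Bianchi et al., 2013).

## 3 Preliminaries

**Multi-expert learning to defer.** Let $X\in\mathbb R^d$ be the input, $Y\in[K]$ the label with $K\ge2$, and $T_j\in\{0,1\}$ the indicator that expert $j$ is correct. Put $\eta_k(x)=\Pr(Y=k\mid X=x)$ and $\alpha_j(x)=\mathbb E[T_j\mid X=x]$. A policy $f$ assigns a class or an expert to each input and pays one if that action is wrong. Its regret $\Delta_\perp(f)$ is its risk minus the Bayes risk. Ties in an argmax go to the smallest index.

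**Definition 1 (Nested experts).** The experts are *nested* if $T_j=\mathbf 1\{U\le\alpha_j(X)\}$ for a single $U$, uniform on $[0,1]$ and independent of $(X,Y)$. An incorrect expert reports a uniformly random wrong label.

This is the mechanism of the redundant-expert suites of Montreuil et al. (2026). Their experts have a fixed order, whereas we let the order depend on $x$.

**The well-specified model.** Let $\sigma$ be the logistic sigmoid and $\mu$ a compactly supported law on $\mathbb R^d$. The model $\mathcal P_\mu$ contains the distributions in which:

- $X\sim\mu$, and $Y$ is uniform and independent of $X$;
- there are two nested experts with $\alpha_j=\sigma(s_j)$, where $s_j$ is affine and takes values in $[1,2]$ on the support of $\mu$.

On $[1,2]$ we have $0.73\le\sigma\le0.89$ and $1/10\le\sigma'\le1/5$. Every class action therefore has regret at least $1/5$, and the model isolates the choice between experts.

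For a family $\mathcal L$ of learners using $n\ge2$ i.i.d. samples, define
$$
\mathfrak R_{n,d}(\mathcal L)=\sup_\mu\ \inf_{\hat f\in\mathcal L}\ \sup_{\mathcal D\in\mathcal P_\mu}\mathbb E\,\Delta_\perp(\hat f).
$$
Learners may thus know $\mu$. We write $W$ for the training inputs, the training labels, and a random seed. We call $t_j\in\{0,1\}^n$, the training outcomes of expert $j$, its *column*. The letters $c,C$ denote positive absolute constants, and tildes hide factors polylogarithmic in $n$, with $K$ fixed.

## 4 The Marginal-Utility Mismatch

We first identify the best attainable rate. We then examine the two design principles in turn: (i) exact recovery and (ii) separation. Proofs are in the appendices.

### 4.1 Set Mass Attains the Fast Rate

For scores $a(x)\in\mathbb R^{K+J}$ and $q=\operatorname{softmax}(a)$, the set-mass loss of Mao et al. (2025) is $1-q_y-\sum_jT_jq_{K+j}$.

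**Proposition 2 (Fast rate for nested experts).** *Suppose that $J$ experts are nested, that $\max_j\alpha_j\ge\max_k\eta_k+1/5$, and that some Bayes policy is an argmax of affine scores. Let $\hat a$ minimize the mean empirical set-mass loss over affine scores to within $1/n$. Then*
$$
\mathbb E\,\Delta_\perp(\arg\max\hat a)\le C(K+J)^3\,\frac{d\log n}{n}.
$$
*Conversely, $\mathfrak R_{n,d}(\text{all learners})\ge d/(50n)$ for $d\le n$.*

Montreuil et al. (2026) observe that this loss does not rank the experts that are correct on a sample. For nested experts no such ranking is needed, because the best expert is correct whenever any expert is.

### 4.2 Why Smooth Recovery Fails

Take $J=2$ and identify $(\eta,\alpha)$ with $(\eta_1,\dots,\eta_{K-1},\alpha_1,\alpha_2)\in\mathbb R^{K+1}$. Let $\mathcal M$ be the interior of the set of these vectors.

**Definition 3 (Smooth recovery).** A loss $\Phi(v;y,T_1,T_2)$ that is $C^2$ in $v\in\mathbb R^{K+1}$ *smoothly recovers* $(\eta,\alpha)$ if there is a diffeomorphism $\Lambda$ from $\mathcal M$ onto an open set with the following property. Under every law of $(Y,T_1,T_2)$ with $(\eta,\alpha)\in\mathcal M$, the expected loss has the unique minimizer $\Lambda(\eta,\alpha)$ and a positive definite Hessian there. The plug-in policy applies the Bayes rule to $\Lambda^{-1}(v(x))$ wherever this is defined.

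After fixing one class score at zero, the definition covers the decoupled surrogate and additive cross-entropy. It also covers every additive comp-sum loss with parameter $0\le\tau<2$, whose conditional minimizer is $q\propto(\eta,\alpha)^{1/(2-\tau)}$. Set mass is the endpoint $\tau=2$.

**Proposition 4 (Smooth recovery loses the fast rate).** *Let $\Phi$ smoothly recover $(\eta,\alpha)$. Minimize its empirical risk over affine scores with coefficients in a sufficiently large fixed ball. There are distributions $\mathcal D_n$ with $d=1$, satisfying the assumptions of Proposition 2 and with $\Lambda(\eta(x),\alpha(x))$ affine, for which the plug-in policy has*
$$
\liminf_{n\to\infty}\sqrt n\;\mathbb E_{\mathcal D_n}\Delta_\perp(\hat f)>0.
$$

At an input where the utilities differ by $n^{-1/2}$, the sample contains order $\sqrt n$ disagreements, all favoring the better expert. A smooth loss lets regression noise from other inputs outweigh them.

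### 4.3 Why Separate Heads Fail

Proposition 4 leaves room for nonsmooth, nonparametric, or deliberately biased heads. The next definition allows all of them.

**Definition 5 (Decoupled learner).** A learner is *decoupled* if there are measurable real functions $F_j$ such that, whenever it defers at $x$, it selects $\arg\max_jF_j(x,W,t_j)$.

The scores need not estimate utilities, may have unlimited precision, and may share randomness. The decision whether to defer is unrestricted. With separate expert heads on a frozen representation, the decoupled surrogate is such a learner for every expert weight $\lambda$, and so is one-vs-all. The representation may itself be trained on the inputs and class labels.

**Theorem 6 (The price of decoupling).** *For integers $D\ge2$ and $1\le G\le n$ with $G(D+1)\le d+1$,*
$$
\mathfrak R_{n,d}(\text{decoupled})\ge\frac1{12800\,D^2}\Big(\frac Gn\Big)^{\frac12+\frac1{2D}}.\tag{1}
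$$
*If $\max\{2,\log_2(n/d)\}\le d\le n$, then*
$$
\frac{c}{\log^{5/2}(en/d)}\sqrt{\frac dn}\ \le\ \mathfrak R_{n,d}(\text{decoupled})\ \le\ 9\sqrt{\frac dn}.\tag{2}
$$
*The upper bound is attained by the decoupled surrogate with a uniform class head and affine expert logits constrained to $[1,2]$.*

The proof uses only that real scores are ordered transitively. We construct random columns $A^0,B^1,A^1,\dots,B^D,A^D$ in which each adjacent pair is a valid training set and the later expert is slightly better at the query. An accurate learner must therefore score $A^D$ above $A^0$. Yet the pair $(A^0,A^D)$ is hard to distinguish from its reversal, so no score can order it reliably.

**Synthesis.** Each design principle, taken alone, forfeits the fast rate. The utilities determine the Bayes decision, but estimating them one at a time discards information about that decision.

## 5 Staged Coupling

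### 5.1 Formulation

We now let the heads see summaries of one another's fits and refit.

**Definition 7 (Staged learner).** An *$(R,b)$-learner* runs for $R$ stages. In each stage, every head $j$ publishes $b$ bits computed from $W$, its column $t_j$, and the messages of earlier stages. The policy is any function of $W$ and all the messages.

For $R=1$, this covers fitting a $b$-bit model to each expert and combining the models in any way. Compared with Definition 5, it limits the size of the heads and drops the argmax rule.

### 5.2 The Exact Exponent

**Theorem 8 (Regret after $R$ stages).** *For all $d,R,b\ge1$,*
$$
\mathfrak R_{n,d}\big((R,b)\text{-learners}\big)\ge(CR^2b)^{-2R}\;n^{-1+2^{-R}}.\tag{3}
$$
*If $b\ge(d+1)\log_2(3n)$, then*
$$
\mathfrak R_{n,d}\big((R,b)\text{-learners}\big)\le C\Big(\frac{Rd^3\log n}{n}\Big)^{1-2^{-R}}.\tag{4}
$$

Both bounds follow the same recursion. Suppose the heads have located a region where their utilities differ by at most $\nu$. Their columns rarely disagree there, so the difference of their normalized counts has noise of order $\sqrt{\nu/n}$. One stage can thus replace $\nu$ by $\sqrt{\nu/n}$. The lower bound shows that no short message does substantially better.

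**Corollary 9 (Number of stages).** *Fix $d$, and let $(d+1)\log_2(3n)\le b\le(\log n)^{O(1)}$. Then $(1+o(1))\log_2\log_2n$ stages are necessary and sufficient for regret $\tilde O(1/n)$.*

*Proof.* For sufficiency, take $R=\lceil\log_2\log_2n\rceil$ in (4). If $R\le\log_2\log_2n$ stages suffice, then (3) gives $2^{-R}\log n=O((\log\log n)^2)$. ∎

| Learner | Worst-case regret | Result |
|---|---|---|
| Best unrestricted (set mass), $d\le n$ | $\tilde\Theta(d/n)$ | Proposition 2 |
| Smooth recovery, $d=1$ | $\Omega(n^{-1/2})$ | Proposition 4 |
| Best decoupled, $\log_2n\le d\le n$ | $\tilde\Theta(\sqrt{d/n})$ | Theorem 6 |
| Best with $R$ short stages, fixed $d$ and $R$ | $\tilde\Theta(n^{-1+2^{-R}})$ | Theorem 8 |

## 6 Conclusion

For well-specified nested experts in at least logarithmic dimension, no change to the individual heads improves the decoupled surrogate by more than logarithmic factors. Coupling the heads squares its regret. With short messages, each stage of coupling closes half of the remaining gap in the exponent.

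## A Tools

Write $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. We use the standard inequalities
$$
\mathrm{TV}(P^{\otimes n},P'^{\otimes n})\le\sqrt{nH^2(P,P')},\qquad(\sqrt a-\sqrt{a'})^2\le\min\Big\{|a-a'|,\frac{(a-a')^2}{a+a'}\Big\}.\tag{5}
$$
For $u,v\in(0,1)$, let $Q(u,v)$ be the law of $(\mathbf 1\{U\le u\},\mathbf 1\{U\le v\})$.

**Lemma 10 (Nested pairs).**

*(a) The law $Q(u,v)$ can be generated as follows. Draw a Bernoulli$(u)$ first bit and copy it. Independently, with some probability $e\ge|v-u|$, overwrite the copy by the constant $\mathbf 1\{v>u\}$.*

*(b) Let $u,v,u',v'\in[0.1,0.9]$ with $|u-u'|,|v-v'|\le\epsilon$ and $(v-u)(v'-u')\ge0$. Then*
$$
H^2\big(Q(u,v),Q(u',v')\big)\le5\epsilon^2+\big(\sqrt{|v-u|}-\sqrt{|v'-u'|}\big)^2.
$$

*Proof.* For (a), take $e=(v-u)/(1-u)$ if $v>u$, and $e=(u-v)/u$ otherwise. For (b), the outcomes $(0,0)$ and $(1,1)$ have masses at least $0.1$ that change by at most $\epsilon$. Each contributes at most $\epsilon^2/0.4$. The one remaining outcome gives the last term. ∎

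We also use two published bounds.

**Relative deviations** (Boucheron et al., 2005, Theorem 5.1). Consider a class of $\{0,1\}$-valued functions with growth function $\mathcal S$, and put $\epsilon=\log(n\mathcal S(2n))/n$. Write $P$ and $P_n$ for population and empirical means. With probability at least $1-1/n$, every $\phi$ in the class satisfies
$$
|P\phi-P_n\phi|\le C\big(\sqrt{\epsilon P\phi}+\epsilon\big).\tag{6}
$$

**Generalized linear models** (Gonen and Shalev-Shwartz, 2016, Corollary 1). Suppose a loss is $\rho$-Lipschitz and $\gamma$-strongly convex in a linear prediction from bounded inputs. Then empirical risk minimization over a compact convex subset of $\mathbb R^p$ has expected excess risk at most $2\rho^2p/(\gamma n)$.

## B Proof of Proposition 2

**Upper bound.** Let $\mathcal F$ be the class of affine argmax policies, and let $f^\star\in\mathcal F$ be a Bayes policy. Write $\xi_f\in\{-1,0,1\}$ for the loss of $f$ minus the loss of $f^\star$.

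Where $f$ selects an expert, nestedness gives $\xi_f\ge0$. Where it selects a class, $\mathbb E[\xi_f\mid X]\ge1/5$. Hence $P|\xi_f|\le5P\xi_f$.

A policy in $\mathcal F$ is determined by at most $(K+J)^2$ halfspaces. So (6) applies to the positive and negative parts of $\xi_f$ with $\epsilon\le C(K+J)^2d\log n/n$. With probability at least $1-2/n$, it follows that
$$
P\xi_f\le2P_n\xi_f+C\epsilon\qquad\text{for all }f\in\mathcal F.\tag{7}
$$

Let $\gamma$ have independent standard Gumbel coordinates. The policy $f_\gamma=\arg\max(\hat a+\gamma)$ lies in $\mathcal F$, and $f_\gamma(x)$ has law $\operatorname{softmax}(\hat a(x))$. The empirical set-mass risk of $\hat a$ is therefore the average over $\gamma$ of the empirical risk of $f_\gamma$.

The infimum of the empirical set-mass risk is at most the empirical risk of $f^\star$. To see this, perturb the intercepts of $f^\star$ to break ties on the sample, and scale the scores up. Thus $\mathbb E_\gamma P_n\xi_{f_\gamma}\le1/n$, and (7) gives $\mathbb E_\gamma\Delta_\perp(f_\gamma)\le C\epsilon$.

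Finally, as in Montreuil et al. (2026), the largest softmax coordinate is at least $1/(K+J)$. Therefore $\Delta_\perp(\arg\max\hat a)\le(K+J)\,\mathbb E_\gamma\Delta_\perp(f_\gamma)$. The failure event of (7) contributes at most $2/n$.

**Lower bound.** Let $\mu$ be uniform on the $d$ basis vectors. Put $s_1=3/2$ and $s_2(e_i)=3/2\pm d/(2n)$, with independent uniform signs. Changing one sign changes the law of the sample by at most $n\cdot\frac1d\cdot\frac d{5n}=\frac15$ in total variation. At each point, any learner therefore errs with probability at least $2/5$, and an error costs at least $d/(20n)$. ∎

## C Proof of Proposition 4

**The distributions.** Let $\psi(v)$ be the value of $\alpha_1-\alpha_2$ at $\Lambda^{-1}(v)$. Let $v_0$ correspond to uniform $\eta$ and $\alpha_1=\alpha_2=\sigma(3/2)$. Then $\psi(v_0)=0$ and $\nabla\psi(v_0)\ne0$. Take $w$ to be a small positive multiple of $\nabla\psi(v_0)$, so that $\psi(v_0-w)<0<\psi(v_0+w)$.

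Let $P_\epsilon$ have $X$ uniform on $\{-1,0,1\}$, nested experts, and
$$
(\eta,\alpha)(x)=\Lambda^{-1}\big(v_0+(x+\epsilon)w\big).
$$
For small $w$ and $\epsilon>0$, the margin of $1/5$ over the classes holds, and the Bayes policy selects expert 1 exactly when $x\ge0$. For large $n$, set $\mathcal D_n=P_{1/\sqrt n}$.

**Asymptotic normality.** View a distribution as a vector indexed by the finitely many outcomes $(x,y,T_1,T_2)$. Under $P_0$, the risk has the unique minimizer $(v_0,w)$, with positive definite Hessian $\bar H$. By compactness and the implicit function theorem, the minimizer is a $C^1$ function of the distribution near $P_0$. At $P_\epsilon$ it equals $(v_0+\epsilon w,w)$.

The central limit theorem for the empirical frequencies under $\mathcal D_n$ and the delta method now give
$$
\sqrt n\,\psi(\hat v(0))\Rightarrow\mathcal N\big(\langle\nabla\psi(v_0),w\rangle,\ \varsigma^2\big),\qquad\varsigma^2=\mathbb E_{P_0}\langle\gamma_0+X\gamma_1,\nabla\Phi\rangle^2.
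$$
Here $(\gamma_0,\gamma_1)=\bar H^{-1}(\nabla\psi(v_0),0)\ne0$, and $\nabla\Phi$ is evaluated at $v_0+Xw$.

**The variance is positive.** Choose $x\in\{-1,1\}$ with $\gamma_0+x\gamma_1\ne0$. At this $x$, every label occurs together with three correctness patterns. Zero-sum perturbations $\dot P$ of the conditional law within its support therefore move $(\eta,\alpha)$ in every direction.

Let $H_x$ be the conditional Hessian. Differentiating the first-order condition gives
$$
H_x\,(D\Lambda)\,(\dot\eta,\dot\alpha)=-\sum\dot P(y,T_1,T_2)\,\nabla\Phi(v_0+xw;y,T_1,T_2).
$$
The left side ranges over $\mathbb R^{K+1}$, so the gradients on the support span that space. Hence $\varsigma>0$.

The policy thus errs at $x=0$ with probability bounded away from zero, and this error costs order $n^{-1/2}$. ∎

## D Proof of Theorem 6

### D.1 The Hard Family

Put $m=n/G$, $k=\lceil m^{1/(2D)}\rceil$, and $\delta=1/(80D\sqrt m)$. Let $\mu$ be uniform on $G$ blocks, each a copy of the grid $\{0,1/k,\dots,(k-1)/k\}^D$.

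Embed the point $z$ of block $\beta$ as $e_\beta\otimes(1,z)$. These vectors lie in an affine space of dimension $G(D+1)-1\le d$. Any function that is affine on each block extends to an affine function on this space.

Independently for each block, draw uniformly an axis $a\in[D]$, a grid level $l$, and a bit $\xi$. On that block set
$$
s_1=\tfrac32+2(a-1+\xi)\delta,\qquad s_2(z)=\tfrac32+(2a-1)\delta+\tfrac14(z_a-l).
$$
Both logits lie in $[1,2]$. On the slice $z_a=l$, expert 2 is better if $\xi=0$, and expert 1 is better if $\xi=1$. Any other action costs at least $\delta/10$ there.

Fix a query $z$ in block $\beta$, and fix the parameters of the other blocks. Define two probabilities at the query:

- $e_{a,0}=\Pr(F_2\le F_1)$ when block $\beta$ has parameters $(a,z_a,0)$;
- $e_{a,1}=\Pr(F_2>F_1)$ when block $\beta$ has parameters $(a,z_a,1)$.

On either event, the learner misses the best action. We will prove
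$$
\sum_{a=1}^D(e_{a,0}+e_{a,1})\ge\tfrac14.\tag{8}
$$
Each parameter triple has prior probability $1/(2Dk)$. So (8) bounds the prior-averaged regret at every query below by $\delta/(80Dk)$. Since $k\le2m^{1/(2D)}$, this gives (1).

### D.2 A Chain of Training Sets

Draw $W$ and both experts' outcomes outside block $\beta$ once. For $z'$ in block $\beta$, define
$$
p_a=\sigma\big(\tfrac32+2a\delta\big),\qquad q_a(z')=\sigma\big(\tfrac32+(2a-1)\delta+\tfrac14(z'_a-z_a)\big).
$$
Independently for each training point $z'$ of that block, generate a Markov chain of bits $A^0,B^1,A^1,\dots,B^D,A^D$. Give $A^a$ mean $p_a$ and $B^a$ mean $q_a(z')$, and use the transition of Lemma 10(a) at every step. We use the same letters for the resulting columns and suppress the shared arguments of $F_1$ and $F_2$.

The pair $(A^{a-1},B^a)$ is distributed exactly as the training columns under $(a,z_a,0)$. The pair $(A^a,B^a)$ is distributed exactly as the training columns under $(a,z_a,1)$. If none of the $2D$ error events occurs, then $F_1(A^{a-1})<F_2(B^a)\le F_1(A^a)$ for every $a$. Consequently,
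$$
\Pr\big(F_1(A^0)<F_1(A^D)\big)\ge1-\sum_a(e_{a,0}+e_{a,1}).\tag{9}
$$

### D.3 The Endpoints Are Nearly Exchangeable

For a training point at $z'$, let $\pi_{01}$ and $\pi_{10}$ be the probabilities that $(A^0,A^D)$ equals $(0,1)$ and $(1,0)$. Their difference is
$$
\varrho:=\pi_{01}-\pi_{10}=p_D-p_0\le\frac{2D\delta}5=\frac1{200\sqrt m}.
$$

For each $a$, one of the two transitions adjacent to $B^a$ changes the logit by at least $|z'_a-z_a|/4$. Some overwrite therefore occurs with probability at least $\|z'-z\|_\infty/40$. Given an overwrite, $A^D$ is independent of $A^0$, so the two differ with probability at least $\min\{p_0,1-p_0\}\ge1/10$. Thus
$$
\pi_{01}+\pi_{10}\ge\|z'-z\|_\infty/400.
$$

Swapping the endpoints changes the law of this pair by $H^2=2(\sqrt{\pi_{01}}-\sqrt{\pi_{10}})^2$. By (5), this is at most $2\varrho$ if $z'=z$, and at most $800\varrho^2/\|z'-z\|_\infty$ otherwise.

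For a uniform grid point $Z'$, we have $\Pr(0<\|Z'-z\|_\infty\le u)\le\min\{1,(3u)^D\}$. Since $D\ge2$,
$$
\mathbb E\,\frac{\mathbf 1\{Z'\ne z\}}{\|Z'-z\|_\infty}\le\int_0^\infty\min\{1,9/v^2\}\,dv=6.
$$
A sample falls in block $\beta$ with probability $1/G$, and the swap leaves the other samples unchanged. The squared Hellinger distance for one complete sample therefore satisfies
$$
nH^2\le m\big(2\varrho k^{-D}+4800\varrho^2\big)\le0.01+0.12<\tfrac14.
$$

By (5), swapping $A^0$ and $A^D$ changes their joint law with the shared variables by at most $1/2$ in total variation. The event in (9) is disjoint from its swapped version, so its probability is at most $3/4$. This proves (8), and hence (1).

### D.4 Matching Rates

Take $D=\lceil\max\{2,\log_2(n/d)\}\rceil$ and $G=\lfloor(d+1)/(D+1)\rfloor$. Then $G\ge d/(3D)$ and
$$
(n/G)^{1/(2D)}\le(3D\,2^D)^{1/(2D)}\le3.
$$
So (1) gives the lower bound in (2).

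Binary cross-entropy is $1$-Lipschitz and $\frac1{10}$-strongly convex for logits in $[1,2]$. By the generalized linear bound of Appendix A, each fitted head $u_j$ has expected excess risk at most $20(d+1)/n$. Pinsker's inequality gives $\mathbb E(u_j-\alpha_j)^2\le10(d+1)/n$. The policy always defers, so its expected regret is at most $\sum_j\mathbb E|u_j-\alpha_j|\le9\sqrt{d/n}$. ∎

## E Proof of Theorem 8: Lower Bound

### E.1 The Hard Family

It suffices to take $d=1$. Set $N=144R^2b$ and define
$$
\nu_\ell=\tfrac14(80N)^{-\ell}\,n^{-1+2^{-\ell}},\qquad\rho_0=1,\qquad\rho_{\ell+1}=\frac{\nu_\ell}{20N}.
$$
Direct substitution gives
$$
\nu_{\ell+1}\le\frac{\nu_\ell}{80N},\qquad4\nu_\ell\le\rho_\ell,\qquad\frac{6n\nu_{\ell+1}^2}{\rho_{\ell+1}}\le\frac1N.\tag{10}
$$

For a word $w\in\{0,\dots,N-1\}^\ell$ with $\ell\le R$, put
$$
\theta_w=\sum_{i=1}^{\ell}w_i\,\nu_{i-1}/N,\qquad I_w=[\theta_w,\ \theta_w+\nu_\ell].
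$$
The children $I_{wj}$ lie in $I_w$ and are at least $\nu_\ell/(2N)$ apart. Let $\mu$ be uniform on the midpoints of the $N^R$ leaf intervals.

Choose a leaf uniformly, and let $\theta$ be a uniformly chosen endpoint of it. Set
$$
s_1(x)=\tfrac32,\qquad s_2(x)=\tfrac32+x-\theta.
$$
The choice of endpoint determines the better expert at the midpoint of that leaf. Missing this expert contributes at least $N^{-R}\nu_R/20$ to the regret. We show that every $(R,b)$-learner misses it with probability at least $1/4$, which gives (3).

### E.2 A Sequence of Games

Write $u=\sigma(3/2)$ and $g_\theta(x)=\sigma(3/2+x-\theta)-u$. For a word $w$ of length $\ell$, the game $\mathcal G_w$ is played as follows.

1. A hidden $\theta$ is drawn uniformly from the endpoints of the leaves below $w$.
2. Each of $n$ independent slots has a public location $x\sim\mu$. It is publicly declared *live* with probability $\rho_\ell\mathbf 1\{x\in I_w\}$.
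3. In each live slot, the first and second players privately receive bits with joint law $Q\big(u,\ u+(-1)^\ell g_\theta(x)/\rho_\ell\big)$.
4. The players send $R-\ell$ alternating messages of $2b$ bits, starting with the first player.
5. The player who would speak next names one endpoint of every leaf. They win if $\theta$ is named.

Public and private randomness are allowed. By (10), all means lie within $1/20$ of $u$, and hence in $[0.1,0.9]$.

Let $\omega_\ell$ be the largest winning probability over words of length $\ell$. When $\ell=R$, the first player answers from data independent of $\theta$, so $\omega_R=1/2$.

An $(R,b)$-learner gives a strategy for $\mathcal G_\varnothing$, with head 1 as the first player. The $r$th message contains the sender's publications for stages $r-1$ and $r$, with stage 0 empty. After $R$ messages, the receiver can compute the policy. It then names the endpoint of each leaf under which the expert selected at its midpoint is best, choosing arbitrarily for a class action. It remains to prove $\omega_0\le3/4$.

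### E.3 Removing One Message

**Lemma 11.** *For $\ell<R$, we have $\omega_\ell\le\omega_{\ell+1}+3\sqrt{b/N}$.*

*Proof.* Fix $w$ and an optimal strategy for $\mathcal G_w$, which we may take to be deterministic. Let $j$ be the uniformly distributed digit with $\theta\in I_{wj}$. Put $\varsigma=(-1)^\ell$, $\kappa=\rho_{\ell+1}/\rho_\ell<1$, and $\epsilon=\nu_{\ell+1}/\rho_\ell$.

**Step 1: modify the source.** Given $\theta$, replace the law in each live slot by
$$
\begin{cases}Q\big(u,\ u+\varsigma g_{\theta_{wj}}(x)/\rho_\ell\big),&x\notin I_{wj},\\[2pt]Q\big(u-\varsigma g_\theta(x)/\rho_\ell,\ u\big),&x\in I_{wj}.\end{cases}
$$
Each mean moves by at most $\epsilon$. In the second case, the gap between the two means is unchanged. In the first case, the old and new gaps have the same sign and differ by at most $\epsilon$. By the separation of the children, both have size at least $\nu_\ell/(20N\rho_\ell)=\kappa$.

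Lemma 10(b) and (5) give $H^2\le6\epsilon^2/\kappa$ per live slot. A slot is live with probability at most $\rho_\ell$, and
$$
n\rho_\ell\cdot\frac{6\epsilon^2}\kappa=\frac{6n\nu_{\ell+1}^2}{\rho_{\ell+1}}\le\frac1N.
$$
The modification therefore changes the winning probability by at most $N^{-1/2}$.

**Step 2: expose the next game.** Mark each live slot independently with probability $\kappa$. Generate the modified source in three cases.

- **(a)** If $x\notin I_{wj}$, use Lemma 10(a), whose overwrite probability satisfies $e\ge\kappa$. Always overwrite in a marked slot, and overwrite with probability $(e-\kappa)/(1-\kappa)$ in an unmarked slot.
- **(b)** If $x\in I_{wj}$ and the slot is unmarked, give both players the same Bernoulli$(u)$ bit.
- **(c)** If $x\in I_{wj}$ and the slot is marked, use $Q\big(u-\varsigma g_\theta(x)/\rho_{\ell+1},\ u\big)$.

Cases (b) and (c) mix to the required law, because $Q(u-\gamma,u)$ is affine in $\gamma$ on each side of zero. The slots of type (c) are distributed exactly as the live slots of $\mathcal G_{wj}$, with the players exchanged.

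Let $Z$ contain the locations, live flags, marks, and the first player's unmarked bits. Let $V_k$ contain that player's marked bits in $I_{wk}$. The second player's bits of types (a) and (b) can be generated from $Z$ and $j$ alone, since the marked bits of type (a) are overwritten.

**Step 3: the first message says little about $V_j$.** The first message $\Pi$ is a function of $(Z,V_0,\dots,V_{N-1})$. Let $P_0$ be the law under which all the first player's bits are independent Bernoulli$(u)$. This law does not depend on $j$. Under it, the $V_k$ are independent given $Z$, so
$$
\sum_kI(\Pi;V_k\mid Z)\le2b\log2.
$$
Put $\zeta_k=\mathrm{TV}\big(P_0(\Pi\mid Z,V_k),\,P_0(\Pi\mid Z)\big)$. Pinsker's and Jensen's inequalities give $N^{-1}\sum_k\mathbb E_{P_0}\zeta_k\le\sqrt{b/N}$.

Given $\theta$, the modified law of $(Z,V_j)$ differs from $P_0$ only in the means of the bits in $V_j$. These move by at most $\nu_{\ell+1}/\rho_{\ell+1}$. A slot has type (c) with probability at most $\rho_{\ell+1}$, so $nH^2\le5n\nu_{\ell+1}^2/\rho_{\ell+1}\le1/N$. Under the modified source, averaged over $j$, we thus have
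$$
\mathbb E\,\zeta_j\le\sqrt{b/N}+N^{-1/2}.\tag{11}
$$

**Step 4: simulate.** The players of $\mathcal G_{wj}$ treat their live slots as the slots of type (c), with roles exchanged. They use public randomness to:

- complete $Z$, whose law does not depend on $\theta$;
- generate the old second player's bits of types (a) and (b);
- draw $\Pi$ from $P_0(\Pi\mid Z)$.

The player holding $V_j$ privately draws $(V_k)_{k\ne j}$ from $P_0(\,\cdot\mid Z,V_j,\Pi)$, choosing arbitrarily if the conditioning event is null. They then follow the original strategy from its second message onward. This is a valid strategy for $\mathcal G_{wj}$.

In the modified source, given $(\theta,Z)$, the variables $(V_k)_{k\ne j}$ have their $P_0$ law and are independent of all the other bits. Had $\Pi$ been drawn from $P_0(\Pi\mid Z,V_j)$, the simulation would therefore reproduce the modified game exactly. Its average loss in winning probability is thus at most (11). Adding the loss from Step 1 proves the lemma. ∎

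Iterating gives $\omega_0\le\frac12+3R\sqrt{b/N}=\frac34$, which completes the proof of (3). ∎

## F Proof of Theorem 8: Upper Bound

**Notation.** Condition on the training inputs, and regard $s_j$ and $\alpha_j$ as vectors in $\mathbb R^n$. Let $V\subseteq\mathbb R^n$ be the space of affine functions restricted to the sample. Its dimension is at most $p=d+1$.

Put $g=\alpha_1-\alpha_2$, $\chi=t_1-t_2$, and $m(S)=\sum_{i\in S}|g_i|$. The $\chi_i$ are independent with means $g_i$, and nestedness gives $\mathbb E\chi_i^2=\mathbb E|\chi_i|=|g_i|$.

Let $L=C_0Rp\log n$ and $\Gamma=(4C_1p)^2L$, for large absolute constants $C_0$ and $C_1$. We may assume $\Gamma\le n$, since otherwise (4) is trivial. Define $m_r=\Gamma(n/\Gamma)^{2^{-r}}$. Then $m_0=n$, $m_{r+1}=\sqrt{\Gamma m_r}$, and $m_r\ge L$.

After stage $r$, the messages will determine a set $S_r$ with $m(S_r)\le m_r$ and the strict sign of $g_i$ for every $i\notin S_r$. We start from $S_0=[n]$.

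**Elimination rule.** Suppose $\tilde g_i$ has the sign of $g_i$ and $|g_i|\le2|\tilde g_i|$. Suppose also that public values $\hat g_i$ and $e_i$ satisfy $|\hat g_i-\tilde g_i|\le e_i$. Remove every index with $|\hat g_i|>e_i$, and record the sign of $\hat g_i$. The recorded signs are correct, and every remaining index has $|g_i|\le4e_i$.

**Stage 1.** Fix a sup-norm $1/n$-net of $V\cap[1,2]^n$ with at most $(3n)^p$ points. Head $j$ publishes a net point $\hat s_j$ that minimizes its summed binary cross-entropy.

For a net point $s_j+v$, this loss exceeds the loss of $s_j$ by at least $\|v\|_2^2/20-\langle t_j-\alpha_j,v\rangle$. For the nearest net point, the excess is at most $1$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ we have $\langle t_j-\alpha_j,v\rangle\le\sqrt L\,\|v\|_2$ for both heads and all net points. On this event,
$$
\|\hat s_j-s_j\|_2\le21\sqrt L.\tag{12}
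$$

Let $h_i$ be the diagonal entries of the orthogonal projector onto $V$. Then $|v_i|\le\sqrt{h_i}\,\|v\|_2$ for $v\in V$, and $\sum_ih_i\le p$. Apply the elimination rule with
$$
\tilde g=s_1-s_2,\qquad\hat g=\hat s_1-\hat s_2,\qquad e_i=42\sqrt{Lh_i}.
$$
This gives $m(S_1)\le168\sqrt{Lpn}\le m_1$.

**Linearization.** For $a,a'\in[1,2]$, let
$$
\kappa(a,a')=\int_0^1\sigma'\big(a'+z(a-a')\big)\,dz\in\big[\tfrac1{10},\tfrac15\big].
$$
This function is $1$-Lipschitz in each argument. Put $\kappa_i=\kappa(s_{1i},s_{2i})$ and $\hat\kappa_i=\kappa(\hat s_{1i},\hat s_{2i})$, so that $g_i=\kappa_i(s_1-s_2)_i$.

From now on, take $\tilde g_i=\hat\kappa_i(s_1-s_2)_i$, which meets the conditions of the elimination rule. By (12) and Cauchy–Schwarz, every set $S$ satisfies
$$
\sum_{i\in S}|\tilde g_i-g_i|\le10\sum_{i\in S}|\hat\kappa_i-\kappa_i|\,|g_i|\le420\sqrt{L\,m(S)}.\tag{13}
$$

**Stage $r+1$.** Write $S=S_r$, and give the public space $V_S=\{(\hat\kappa_iv_i)_{i\in S}:v\in V\}$ the $\ell_1$ norm. This space contains the restriction of $\tilde g$ to $S$.

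Auerbach's lemma gives a basis of unit vectors whose coordinate functionals have norm one. Extending these functionals by Hahn–Banach yields at most $p$ pairs $(f_k,\phi_k)$ such that
$$
\|f_k\|_1=1,\qquad\phi_k\in[-1,1]^S,\qquad v=\sum_k\langle\phi_k,v\rangle f_k\quad\text{for all }v\in V_S.
$$
Head $j$ publishes the nearest integers $z_{jk}$ to the weighted counts $\langle\phi_k,t_j\rangle$. This message has at most $(3n)^p$ values.

The set $S$ and the vectors $\phi_k$ depend on the columns only through earlier messages. There are at most $(R+1)(3n)^{2Rp}$ message histories. Apply Bernstein's inequality to each fixed history and take a union bound. With probability at least $1-1/n$, all histories satisfy
$$
|\langle\phi_k,\chi-g\rangle|\le C\big(\sqrt{L\,m(S)}+L\big),\qquad\sum_{i\in S}|\chi_i|\le2m(S)+CL.\tag{14}
$$

If $m(S_r)\le m_r$, then (13) and (14) give $|z_{1k}-z_{2k}-\langle\phi_k,\tilde g\rangle|\le C_1\sqrt{Lm_r}$. Apply the elimination rule with
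$$
\hat g=\sum_k(z_{1k}-z_{2k})f_k,\qquad e_i=C_1\sqrt{Lm_r}\,\sum_k|f_{ki}|.
$$
Then $m(S_{r+1})\le4C_1p\sqrt{Lm_r}=m_{r+1}$, which completes the induction.

**The final policy.** Choose an affine function that has the recorded signs outside $S_R$. On the events above, $s_1-s_2$ is one such function; if none exists, choose arbitrarily. Defer to expert 1 where the function is positive, and to expert 2 elsewhere.

Consider the event that the selected expert is wrong and the other expert is correct. By nestedness, its probability equals the regret. On the sample it occurs only at indices $i\in S_R$ with $\chi_i\ne0$, and by (14) there are at most $Cm_R$ of these.

Applying (6) to halfspace policies gives regret at most $C(m_R+p\log n)/n$, except on an event of total probability at most $3/n$. Since $p\log n\le m_R$ and $m_R/n=(\Gamma/n)^{1-2^{-R}}$, this proves (4). ∎

## G Limitations

The results are minimax statements, and the hard distributions depend on $n$. They do not contradict fast plug-in rates under margin conditions or the experiments of Montreuil et al. (2026). The fast upper bounds assume exact nestedness, and Proposition 2 assumes global optimization of a nonconvex loss.

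A trunk trained on all experts' outcomes falls outside Definition 5. Theorem 8 restricts such training only when it uses few short exchanges.

For fixed $d\ge2$, bound (1) excludes the fast rate for heads of unlimited precision, but we do not determine the exact exponent. We have not optimized the dependence on $J$, or the dependence on $d$ in (4).
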